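\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}{Assumption}
\newcommand{\Reg}{\operatorname{Reg}}
\newcommand{\opt}{\mathrm{OPT}}
\newcommand{\err}{\operatorname{err}}
\newcommand{\clip}{\operatorname{clip}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\A}{\mathcal{A}}

\title{Optimal Budget Pacing with Indivisible Actions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Braverman et al.\ (2026) showed that online resource allocation admits regret $O(D\sqrt{\log F})$ against $F$ experts whose cumulative spending stays within $D$ of a common schedule, provided that actions can be split fractionally. For indivisible actions, their bound acquires a term of order $\sqrt T$. We remove the fractional assumption. Our algorithm takes one action per round, never overspends, and has expected regret $O(D\sqrt{\log F}+\sqrt K)$ against any adversary that watches it and rewrites the future input at most $K$ times. The algorithm does not know $K$, and the rate is optimal from the oblivious case $K=0$ to the fully adaptive case $K=T$.

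With $m$ resources and an oblivious adversary, we show that the optimal regret is $\Theta(D\sqrt{\log F\log(m+1)}+\sqrt m)$ on all sufficiently long horizons. The first term is necessary even with fractional actions.
\end{abstract}

\section{Introduction}

In learning with expert advice, it matters little whether the learner may play a mixture of actions or must commit to one. Sampling from the mixture changes the reward over $T$ rounds by about $\sqrt T$, and the regret is of that order anyway.

Online resource allocation (ORA) is different. The learner sees the current rewards and costs before acting, and the difficulty lies in dividing a hard budget over time. Braverman, Liu, Mao, Schneider and Xue \cite{pacing} recently proved that regret in this model need not grow with $T$. If the cumulative spending of each of $F$ experts stays within $D$ of a baseline, their algorithm has regret $O(D\sqrt{\log F})$.

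That theorem assumes fractional play, whereas jobs, requests and impressions are usually indivisible. For indivisible actions, \cite{pacing} samples from the fractional solution and pays an additional $\sqrt T$. For a fixed number of experts, this erases the advantage of seeing the current round. We therefore ask: \textbf{when can a learner with indivisible actions have regret independent of the horizon?}

\subsection{A Toy Example: Picking Whole Balls}

In the toy problem of \cite{pacing}, $T$ balls arrive in alternating colors, red and blue. Each shows a reward in $[0,1]$ on arrival. The learner may keep $T/2$ balls and is compared with the better color. With fractional balls, constant regret is possible.

With whole balls, the answer depends on the adversary. Constant expected regret remains possible if the rewards are fixed in advance (Section~\ref{sec:warm}). If each reward may react to earlier decisions, every algorithm loses $\Omega(\sqrt T)$ (Theorem~\ref{thm:lbK}). Between these cases lies an adversary that watches the whole game but replaces the remaining rewards at most $K$ times, at moments hidden from the learner. We show that the optimal regret is then $\Theta(\sqrt{K+1})$, however long the game lasts.

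\subsection{Our Results}

Following \cite{interrupt}, we call each replacement of the future input an \emph{interruption}.

\begin{theorem}[Theorem~\ref{thm:main} (simplified)]\label{thm:intro}
Consider ORA with one resource, budget $B$, a bounded reward-to-cost ratio, and $F\ge2$ experts that are $D$-pacing, where $D\ge1$. There is an algorithm that takes one action per round, always respects the budget, and satisfies the following for all $K$ and $\delta$. Against any adversary with at most $K$ interruptions, with probability at least $1-\delta$,
\[
\Reg_T=O\Bigl(D\sqrt{\log F}+\sqrt{\min\{B,\;K+\log(1/\delta)\}}\Bigr).
\]
\end{theorem}

We also treat many resources and prove lower bounds. The table gives expected regret up to constants, for budgets $T/2$ and the uniform baseline. Here $P=D\sqrt{\log F\log(m+1)}$, and the lower bounds assume $T\ge\max\{m,\,2D\log_2F\log_2(2m)\}$.

\begin{center}\small
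\begin{tabular}{llll}
\toprule
Setting & Bound of \cite{pacing} & Our upper bound & Our lower bound\\
\midrule
$m=1$, $0\le K\le T$ & $P+\sqrt T$ & $P+\sqrt K$ & $P+\sqrt K$\\
any $m$, $K=0$ & $P+\sqrt{T\log(2m)}$ & $P+\sqrt m$ & $P+\sqrt m$\\
$m\ge8$, $1\le K\le \frac Tm$ & $P+\sqrt{T\log m}$ & $P+\sqrt{K(m+\log\frac TK)}\,\log m$ & $P+\sqrt{K(m+\log\frac TK)}$\\
\bottomrule
\end{tabular}
\end{center}

The first two rows are tight. The third has a gap of $\log m$, but it shows that Theorem~\ref{thm:intro} cannot extend to eight resources: there, a single interruption forces regret $\Omega(\sqrt{\log T})$. We leave open whether this also happens for $2\le m\le7$.

The main algorithm rounds the fractional solution by tracking all the states that its own random choices could have led to. It keeps these states within one unit of spending of each other, so that one resource price is nearly right for all of them. If the realized state becomes too bad, it restarts. The key fact is that, without an interruption, the probability of \emph{ever} restarting is at most $1/e$.

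\subsection{Related Work}

\textbf{Online allocation with pacing benchmarks.}
Sublinear regret against unrestricted budget-feasible strategies is impossible for adversarial inputs. Braverman et al.\ \cite{emd} restrict the benchmark by Earth Mover's Distance, and in \cite{pacing} they replace this by the largest prefix deviation. We use the controller of \cite{pacing} as a subroutine. We also reuse their idea that bounded differences in spending make a regularized potential concave. Our fractional lower bound builds on the martingale prices of \cite{emd}.

\medskip\noindent\textbf{Online balancing and rounding.}
Adaptive adversaries force discrepancy $\Omega(\sqrt T)$ by presenting vectors orthogonal to the current sum \cite{spencer}; see \cite{envy} for the analogous bound in fair division. For oblivious inputs, Kulkarni, Reis and Rothvoss \cite{krr} keep every prefix sum subgaussian. They also prove a $\sqrt{\log T}$ lower bound for the worst prefix by guessing signs, an argument we adapt. Aden-Ali \cite{triplet} matches their upper bound by coupling three stationary walks, and Altschuler and Tikhomirov \cite{at} use that coupling with a non-Gaussian law. Our extensions rely on this coupling and on bit-by-bit rounding \cite{lsv}. In the main algorithm, pairing small totals with large increments is a classical scheduling device \cite{cy}, and thresholding the law of one's own spending resembles the magician of Alaei \cite{alaei}.

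\medskip\noindent\textbf{Limited adaptivity.}
Sadigurschi, Shechner and Stemmer \cite{interrupt} introduced bounded interruptions for streaming algorithms. They also restart when a failure is detected, at a cost in space that is linear in $K$.

\subsection{Comparisons with Prior Work}

The fractional ORA rate of \cite{pacing} cannot be lowered, even in its dependence on $m$ (Theorem~\ref{thm:lbP}). Our improvement is to attain it without fractional play. For one resource and $K=0$, Theorem~\ref{thm:intro} is a stronger statement than their ORA bound: averaging an algorithm over its coins gives a deterministic fractional algorithm with the same regret on every input. Theorem~\ref{thm:intro} also improves their sampling loss of $O(\sqrt{B\log(1/\delta)}+\log(1/\delta))$. Even against a fully adaptive adversary, our loss is $O(\sqrt{B+1})$ on every run. We do not change their upper bound for learners that act before seeing the round, where $\sqrt T$ is unavoidable.

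For $K=0$, inserting \cite{krr} or \cite{triplet} into the reduction of Section~\ref{sec:ext} would already give a horizon-free loss of $O(\sqrt{m\log(2m)})$, which we sharpen to $O(\sqrt m)$. That route cannot give Theorem~\ref{thm:intro}. An adversary with one interruption can wait for the worst prefix, and balancing reward and cost in both directions then loses $\sqrt{\log T}$.

\section{Models and Preliminaries}

\subsection{Problem Setup}

There are $m$ resources, $F\ge2$ experts, and a finite action set $\A$ containing a null action $\perp$ with no reward or cost. The input of round $t\in[T]$ consists of advice $q_t^f\in\Delta(\A)$ from each expert, rewards $r_t(a)\in[0,1]$, and costs $c_t^i(a)\in[0,1]$. Rewards and costs extend linearly to distributions. After seeing this input, the learner chooses a distribution in \emph{fractional play}, or a single action, possibly at random, in \emph{sampled play}. Its total cost in resource $i$ must be at most $B_i$ on every run.

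Fix baselines $b_t^i\in[0,1]$ with $\sum_tb_t^i=B_i$ and radii $D_i>0$. Expert $f$ is \emph{pacing} if
\[
\Bigl|\sum_{s\le t}\bigl(c_s^i(q_s^f)-b_s^i\bigr)\Bigr|\le D_i\qquad\text{for all }t,i.
\]
It is \emph{subpacing} if this holds after replacing each $b_s^i$ by some number in $[0,b_s^i]$. We assume that all experts are subpacing. The regret $\Reg_T$ is $\opt=\max_f\sum_tr_t(q_t^f)$ minus the learner's total reward. We keep the following assumption from \cite{pacing}.

\begin{assumption}\label{ass}
For each $i$ there are $\alpha_i>0$ and $\varepsilon_t^i\ge0$ with $\sum_t\varepsilon_t^i\le V_i$ such that $r_t(a)\le\alpha_ic_t^i(a)+\varepsilon_t^i$ for all $t,a$.
\end{assumption}

Put $\beta_i=1/\min_tb_t^i$, $\eta_i=\min\{\alpha_i,\beta_i\}$, $\eta=\max_i\eta_i$, $D_\eta=\max_i\eta_iD_i$, and $V_i'=V_i\mathbf 1\{\alpha_i<\beta_i\}$.

\subsection{Adversaries with Bounded Interruptions}

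A \emph{$K$-interruption adversary} starts with a hidden, possibly random, plan for the input of all rounds. After any round it may replace the rest of the plan, knowing all of the learner's past actions and coins. It does so at most $K$ times. The case $K=0$ is the oblivious adversary, and $K=T$ includes the adaptive adversary of \cite{pacing}.

\begin{lemma}\label{lem:count}
Suppose an algorithm runs in consecutive phases with fresh coins. Suppose that, for every history before a phase and every fixed continuation of the input, the phase fails with probability at most $1/e$. Against a $K$-interruption adversary, the number $N_J$ of failures among the first $J$ phases satisfies $\E e^{N_J}\le e^{K+J/2}$.
\end{lemma}

\begin{proof}
Let $I_j$ indicate that phase $j$ fails with no interruption between its first and last steps. Then $N_J\le K+\sum_{j\le J}I_j$. Condition on the history and the plan just before the first step of phase $j$. Until the next interruption, the run coincides with the run on that fixed plan, so $I_j=1$ with conditional probability at most $1/e$. The conditional expectation of $e^{I_j}$ is therefore at most $2-1/e<e^{1/2}$. Iterate over $j$.
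\end{proof}

\subsection{The Fractional Controller}

The main theorem of \cite{pacing} bounds fractional ORA regret by
\[
\Lambda:=\Lambda_0+\max_i\{\eta_i(1+D_i)+V_i'\},\qquad \Lambda_0:=4D_\eta\sqrt{\log F\log(m+1)}.
\]
We need a prefix form of that theorem, and recall their argument to obtain it.

\begin{proposition}[\cite{pacing}]\label{prop:frac}
There is a deterministic online rule that maps the inputs to $p_t\in\Delta(\A)$ such that $C_t^i:=\sum_{s\le t}c_s^i(p_s)\le B_i$ and
\begin{align}
\opt-\sum_{s\le T}r_s(p_s)&\le\Lambda,\label{eq:fa}\\
\opt-\sum_{s\le t}r_s(p_s)&\le\Lambda+\eta_i(B_i-C_t^i)\qquad\text{for all $i$ and }0\le t\le T.\label{eq:fb}
\end{align}
\end{proposition}

\begin{proof}
Suppose first that the experts are pacing. Let $A_t^{f,i}$ be the cumulative cost of expert $f$, and let $R_t^f=\sum_{s\le t}(r_s(q_s^f)-r_s(p_s))$. For distributions $w$ on experts and $v$ on $\{0,\dots,m\}$, set
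\[
G_t(w,v)=\sum_fw_f\Bigl(R_t^f+\sum_{i\ge1}\eta_iv_i(C_t^i-A_t^{f,i})\Bigr)-\rho\,\mathrm{KL}(w\|\mathrm{unif})-\rho'\,\mathrm{KL}(v\|\mathrm{unif}),
\]
where $\rho\log F=\rho'\log(m+1)=\Lambda_0/2$. After subtracting the cumulative baseline from both $C_t^i$ and $A_t^{f,i}$, every coefficient of $w_fv_i$ has absolute value at most $D_\eta$. Relative entropy is $1$-strongly convex in $\ell_1$ and $\rho\rho'=4D_\eta^2$, so $G_t$ is jointly concave. It is affine in $p_t$ and equals $G_{t-1}(w,v)$ when $p_t=\sum_fw_fq_t^f$. By the minimax theorem, some mixture $p_t$ of the advice keeps $\max G_t\le\max G_{t-1}\le0$. Play such mixtures until some $B_i-C_t^i<1$, and play $\perp$ afterwards.

Up to that stop, evaluating $G_t$ at vertices gives $R_t^f\le\Lambda_0$ and $R_t^f+\eta_i(C_t^i-A_t^{f,i})\le\Lambda_0$. By pacing, both $\sum_{s>t}c_s^i(q_s^f)$ and $\sum_{s>t}b_s^i$ are at most $B_i+D_i-A_t^{f,i}$. Using Assumption~\ref{ass} or $r_s\le\beta_ib_s^i$, we get
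\[
\sum_{s>t}r_s(q_s^f)\le\eta_i(B_i+D_i-A_t^{f,i})+V_i'.
\]
Hence the left side of \eqref{eq:fb} is at most $\Lambda_0+\eta_i(B_i-C_t^i+D_i)+V_i'$. This proves \eqref{eq:fb} up to the stop, and gives \eqref{eq:fa} when applied at the stop. If there is no stop, \eqref{eq:fa} follows from $R_T^f\le\Lambda_0$. After the stop, \eqref{eq:fa} implies \eqref{eq:fb}.

By \cite[Section 5.1]{pacing}, the costs of subpacing experts can be raised online, within $[0,1]$, to make them pacing with the same radii. Run the rule on the raised costs. True spending is at most raised spending, so all conclusions persist.
\end{proof}

Our algorithms round $p_t$ to a proposal $a_t\in\A$. The learner plays the proposals while every resource has at least one unit left, and plays $\perp$ afterwards. This \emph{hard stop} ensures feasibility. For the analysis, proposals continue to be generated after the stop. Let $\tau$ be the number of proposals played, and let $\widehat C_t^i=\sum_{s\le t}c_s^i(a_s)$. Then
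\begin{equation}\label{eq:transfer}
\Reg_T\le\Lambda+\eta+\sum_{t\le\tau}\bigl(r_t(p_t)-r_t(a_t)\bigr)+\eta\max_i\bigl(\widehat C_\tau^i-C_\tau^i\bigr)_+ .
\end{equation}
If $\tau=T$, this follows from \eqref{eq:fa}. Otherwise $B_i<\widehat C_\tau^i+1$ for some $i$, and it follows from \eqref{eq:fb}.

\section{A Warm-up Example}\label{sec:warm}

Consider the red and blue balls with $T$ even and rewards fixed in advance. Let $x_t$ be the fraction of ball $t$ kept by the fractional controller. Draw one uniform $U\in[0,1)$, and keep ball $t$ exactly when $\lfloor U+\sum_{s\le t}x_s\rfloor$ increases. This is systematic sampling. Ball $t$ is kept with probability $x_t$, and at most $T/2$ balls are kept, so the expected regret is constant.

This argument needs equal costs and a secret $U$, and it controls only the expectation. One feature does generalize: at each time, all possible runs have spent within one unit of each other. In this sense the runs are pacing with respect to each other, just as the experts are. The next section preserves that property, but chooses the action probabilities to control a potential instead of matching $x_t$.

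\section{An Optimal Algorithm for One Resource}

\subsection{Notation}

We drop the resource index. Action $a$ in round $t$ creates the error $\xi_t(a)=(y_t(a),z_t(a))$, where
\[
y_t(a)=\frac{r_t(p_t)-r_t(a)}{\eta},\qquad z_t(a)=c_t(a)-c_t(p_t).
\]
Both coordinates have mean zero under $p_t$, and any two values of $z_t$ differ by at most $1$. The learner's \emph{state} is $\omega=(y,z)=\sum_{s\le t}\xi_s(a_s)$. By \eqref{eq:transfer}, it suffices to keep $y+z_+$ small.

For a parameter $\lambda>0$ and a price $\kappa\in[0,\lambda]$, define
\[
h(\omega,\kappa)=\lambda y+\kappa z-\tfrac12\kappa^2,\qquad H(\omega)=\max_{\kappa\in[0,\lambda]}h(\omega,\kappa).
\]
The maximum is attained at $\clip(z)$, the point of $[0,\lambda]$ nearest to $z$.

An \emph{ensemble} is a nonzero, finitely supported, nonnegative measure $\mu$ on states whose $z$-coordinates differ pairwise by at most $1$. Write $|\mu|$ for its mass. Its potential is
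\[
M(\mu)=\max_{\kappa\in[0,\lambda]}\Phi(\mu,\kappa),\qquad \Phi(\mu,\kappa)=\sum_\omega\mu(\omega)e^{h(\omega,\kappa)}.
\]

\subsection{Key Curvature Lemma}

The spending condition makes a single price nearly optimal for the whole ensemble.

\begin{lemma}\label{lem:curv}
For every ensemble $\mu$, the function $\Phi(\mu,\cdot)$ has a unique maximizer $\kappa(\mu)$. Suppose $\omega=(y,z)$ and $z$ is within $1$ of the $z$-coordinate of every state in the support of $\mu$. Then
\[
h(\omega,\kappa(\mu))\ge H(\omega)-\tfrac12\qquad\text{and}\qquad|\clip(z)-\kappa(\mu)|\le1.
\]
\end{lemma}

\begin{proof}
Tilt $\mu$ by $e^{h(\cdot,\kappa)}$ and normalize. The first derivative of $\log\Phi(\mu,\kappa)$ is the tilted mean of the $z$-coordinate minus $\kappa$. The second is its tilted variance minus $1$, which is at most $-3/4$. So the maximizer $\kappa^*$ is unique.

Let $\bar z$ be the tilted mean at $\kappa^*$, so that $|z-\bar z|\le1$. Optimality gives $(\kappa-\kappa^*)(\bar z-\kappa^*)\le0$ for all $\kappa\in[0,\lambda]$. Thus $\kappa^*=\clip(\bar z)$, which proves the second claim. For the first,
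\begin{align*}
h(\omega,\kappa)-h(\omega,\kappa^*)&=(\kappa-\kappa^*)(z-\kappa^*)-\tfrac12(\kappa-\kappa^*)^2\\
&\le(\kappa-\kappa^*)(z-\bar z)-\tfrac12(\kappa-\kappa^*)^2\le\tfrac12.\qedhere
\end{align*}
\end{proof}

\subsection{Core Algorithm}

\paragraph{Moving the ensemble.}
Fix a round $t$, an ensemble $\mu$ and $x\in\Delta(\A)$. Partition $[0,|\mu|)$ into intervals of lengths $\mu(\omega)$, in increasing order of $z$. Partition it again into intervals of lengths $|\mu|x(a)$, in decreasing order of cost. Break ties by a fixed rule. Let $\Pi^x(\omega,a)$ be the length of the overlap of the intervals of $\omega$ and $a$. Moving mass $\Pi^x(\omega,a)$ to $\omega+\xi_t(a)$ defines a measure $\mu^x$.

This measure is again an ensemble. Indeed, two positions in $[0,|\mu|)$, taken in order, carry states with $0\le z'-z\le1$ and actions with $-1\le z_t(a')-z_t(a)\le0$. The new $z$-coordinates therefore differ by at most $1$.

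\begin{lemma}\label{lem:step}
There is an $x$, supported on at most two actions, such that
\begin{equation}\label{eq:fixed}
\lambda y_t(a)+\kappa(\mu^x)\,z_t(a)\le0\qquad\text{whenever }x(a)>0.
\end{equation}
For this $x$ we have $M(\mu^x)\le M(\mu)$. Moreover, whenever $\Pi^x(\omega,a)>0$,
\begin{equation}\label{eq:onestep}
H(\omega+\xi_t(a))-H(\omega)\le\min\{\tfrac12,\,|z_t(a)|\}.
\end{equation}
\end{lemma}

\begin{proof}
The overlaps $\Pi^x(\omega,a)$ are continuous in $x$, so $\Phi(\mu^x,\kappa)$ is jointly continuous. Its unique maximizer $\kappa(\mu^x)$ is therefore continuous in $x$.

Consider the lower envelope of the affine functions $\kappa\mapsto\lambda y_t(a)+\kappa z_t(a)$. It is nonpositive, since these functions average to zero under $p_t$. Traverse it from $\kappa=0$ to $\kappa=\lambda$. On each linear piece, let $x$ be the point mass on a minimizing action. At each breakpoint, hold $\kappa$ fixed and move $x$ linearly from the old minimizer to the new one. Along this continuous path, $\kappa(\mu^x)-\kappa$ starts nonnegative and ends nonpositive. At a zero, \eqref{eq:fixed} holds.

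Let $\kappa^*=\kappa(\mu^x)$. By \eqref{eq:fixed}, every move $\omega\to\omega'=\omega+\xi_t(a)$ of positive mass has $h(\omega',\kappa^*)\le h(\omega,\kappa^*)$. Hence
\[
M(\mu^x)=\Phi(\mu^x,\kappa^*)\le\Phi(\mu,\kappa^*)\le M(\mu).
\]
Lemma~\ref{lem:curv} gives $H(\omega')\le h(\omega',\kappa^*)+\frac12\le H(\omega)+\frac12$. Finally, let $\kappa'$ attain $H(\omega')$. The same lemma gives $|\kappa'-\kappa^*|\le1$, so
\[
H(\omega')-H(\omega)\le\lambda y_t(a)+\kappa'z_t(a)\le(\kappa'-\kappa^*)z_t(a)\le|z_t(a)|.\qedhere
\]
\end{proof}

\paragraph{Algorithm 1.}
The algorithm runs in phases $n=1,2,\dots$. At the start of phase $n$, in state $\omega$, set $\lambda=2\sqrt n$, let $\mu$ be the unit mass at $\omega$, and set $H_0=H(\omega)$ using this $\lambda$. In each round of the phase:
\begin{enumerate}
\item Observe the input, compute $p_t$, and choose $x$ as in Lemma~\ref{lem:step} by a fixed rule.
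\item Propose $a_t=a$ with probability $\Pi^x(\omega,a)/\mu(\omega)$, and replace $\omega$ by $\omega+\xi_t(a_t)$.
\item Replace $\mu$ by $\mu^x$, and delete from it every state with $H>H_0+\frac32$.
\item If the learner's own state was deleted, the phase \emph{fails} and the next one begins.
\end{enumerate}
While a phase runs, the learner's state lies in the support of $\mu$, so step 2 is well defined. Each round splits at most one state. Thus round $t$ requires a one-dimensional search involving at most $t+1$ states.

\subsection{Completing the Analysis}

The next lemma replaces a union bound over time. Every deletion is paid for out of the same initial potential.

\begin{lemma}\label{lem:fail}
For any initial state and any fixed input sequence, a phase fails with probability at most $1/e$.
\end{lemma}

\begin{proof}
On a fixed input, the measures $\mu$ are deterministic. By induction, $\mu(\omega)$ is the probability that the phase is still running and the state is $\omega$. So the failure probability is the total deleted mass.

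In one round, write $\mu^x=\mu'+\nu$, where $\nu$ is deleted, and set $M(0)=0$. Let $\kappa=\kappa(\mu')$ if $\mu'\ne0$, and $\kappa=\kappa(\mu^x)$ otherwise. Since $\mu^x$ is an ensemble, Lemma~\ref{lem:curv} applies to every deleted state $\omega$ and gives $h(\omega,\kappa)\ge H_0+1$. Therefore
\[
M(\mu)\ge M(\mu^x)\ge\Phi(\mu',\kappa)+\Phi(\nu,\kappa)\ge M(\mu')+|\nu|e^{H_0+1}.
\]
The phase starts with $M=e^{H_0}$. Summing over its rounds bounds the deleted mass by $1/e$.
\end{proof}

\begin{lemma}\label{lem:growth}
On every run, the state after any round of phase $n$ satisfies $y+z_+\le3\sqrt n$.
\end{lemma}

\begin{proof}
By \eqref{eq:onestep}, $H\le H_0+2$ throughout a phase, including the round in which it fails. In phase $j$, the function $H/\lambda$ equals
\[
U_j(y,z)=\max_{v\in[0,1]}\bigl(y+vz-\sqrt j\,v^2\bigr).
\]
So $U_j$ rises by at most $1/\sqrt j$ from the start of phase $j$. Also $U_{j+1}\le U_j$ pointwise and $U_1(0,0)=0$. Thus $U_n\le\sum_{j\le n}j^{-1/2}\le2\sqrt n$ during phase $n$. Taking $v\in\{0,1\}$ gives $y+z_+\le U_n+\sqrt n$.
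\end{proof}

\begin{theorem}[Main guarantee]\label{thm:main}
For one resource, Algorithm 1 with the hard stop is budget feasible on every run. For every $K\ge0$, every $K$-interruption adversary and every $\delta\in(0,1)$, with probability at least $1-\delta$,
\[
\Reg_T\le\Lambda+\eta+3\eta\sqrt{1+2\min\{B,\;K+\log(1/\delta)\}}.
\]
The bound with $B$ in place of the minimum holds surely, and $\E\Reg_T\le\Lambda+O(\eta\sqrt{K+1})$.
\end{theorem}

\begin{proof}
Let $n$ be the phase containing round $\tau$, with $n=1$ if $\tau=0$. By \eqref{eq:transfer} and Lemma~\ref{lem:growth}, $\Reg_T\le\Lambda+\eta+3\eta\sqrt n$.

By \eqref{eq:onestep}, the values $|z_t(a_t)|$ sum to more than $3/2$ in each failed phase. Since $\sum_{t\le\tau}|z_t(a_t)|\le\widehat C_\tau+C_\tau\le2B$, we always have $n\le1+2B$.

Lemmas~\ref{lem:count} and~\ref{lem:fail} give $\Pr(n>J)\le\Pr(N_J=J)\le e^{K-J/2}$. Take $J=1+\lfloor2K+2\log(1/\delta)\rfloor$ for the probability bound. Summing the same tail gives $\E n=O(K+1)$.
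\end{proof}

\section{Extensions}\label{sec:ext}

With several resources, states can no longer be sorted by spending. Both extensions use vector balancing instead, so we first give two common tools.

Let $d=m+1$, let $g_t(a)=(r_t(a),c_t^1(a),\dots,c_t^m(a))$, and put $\err_t=\|\sum_{s\le t}(g_s(a_s)-g_s(p_s))\|_\infty$. A \emph{balancer} receives vectors in $[-1,1]^d$ and gives each a sign on arrival. The following reduction is an online form of the rounding in \cite{lsv}.

\begin{lemma}\label{lem:bits}
Let $L=\lceil\log_2((d+1)T)\rceil$. Using $L$ independent balancers, one can round online so that
\[
\err_t\le1+\sum_{k=1}^L2^{-k}\|X_t^k\|_\infty ,
\]
where $X_t^k$ is the signed sum of balancer $k$ after round $t$. Balancer $k$ receives at most $d$ vectors per round. They depend only on the inputs and on the coins of balancers $k+1,\dots,L$.
\end{lemma}

\begin{proof}
By Carath\'eodory's theorem, replace $p_t$ deterministically by a distribution on at most $d+1$ actions with the same mean of $g_t$. Round its masses up or down to multiples of $2^{-L}$, keeping their sum equal to $1$. This changes the mean by at most $1/T$ in each coordinate.

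For $k=L,\dots,1$, consider the actions whose masses are odd multiples of $2^{-k}$. Their number is even, so pair them. For each pair $(a,a')$, give $g_t(a)-g_t(a')$ to balancer $k$. If its sign is $\sigma$, move mass $\sigma2^{-k}$ from $a'$ to $a$. All masses are now nonnegative multiples of $2^{-k+1}$. The final distribution is a point mass $a_t$. Summing the changes in the mean proves the bound.
\end{proof}

We use the following result of Aden-Ali \cite[Lemma 6]{triplet}. Suppose three laws on $\{-1,0,1\}$ each give mass at most $1/3$ to $1$, at most $1/3$ to $-1$, and at least $1/3$ to $\{-1,1\}$. Then they have a coupling whose sum always lies in $\{-1,1\}$.

Call $\phi$ \emph{$\Gamma$-smooth} if $\|\nabla\phi(x)-\nabla\phi(x')\|_1\le\Gamma\|x-x'\|_\infty$ for all $x,x'$. The next lemma is the argument of \cite{triplet} with a general density in place of the Gaussian.

\begin{lemma}\label{lem:walk}
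Let $\phi$ be $1$-smooth with $e^{-\phi}$ integrable. There is a balancer whose signed sum after $n$ vectors is $\sum_{j=1}^3(Z_n^j-Z_0^j)$, where, on any fixed input, each $Z_n^j$ has density proportional to $e^{-\phi}$.
\end{lemma}

\begin{proof}
Draw the $Z_0^j$ from this density. On input $v$, a walk at $x$ steps by $\pm v$ with probability $\frac13\min\{1,e^{\phi(x)-\phi(x\pm v)}\}$ and otherwise stays. This Metropolis step preserves the density by detailed balance. Smoothness gives $\phi(x+v)+\phi(x-v)-2\phi(x)\le1$. So either one of the two probabilities equals $1/3$, or their sum is at least $\frac23e^{-1/2}>\frac13$. Couple the three steps to have sum $\pm v$, and output that sign. Conditional on the past, each walk still makes its own Metropolis step, so its marginal law is preserved.
\end{proof}

\subsection{Extension 1: Many Resources and an Oblivious Adversary}

A Gaussian density in Lemma~\ref{lem:walk} gives error $\sqrt{d\log d}$. The following density removes the logarithm.

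\begin{lemma}\label{lem:density}
There is a $1$-smooth $\phi:\R^d\to\R$ such that $Z$ with density proportional to $e^{-\phi}$ satisfies $\Pr(\|Z\|_\infty>2\pi\sqrt d+\theta)\le e^{-\theta/2}$ for all $\theta\ge0$.
\end{lemma}

\begin{proof}
Let $\psi(0)=0$ and $\psi'(s)=4\sqrt d\arctan(\sqrt d\,s)$. Define
\[
R(u)=\sum_i\psi(u_i),\qquad\phi(x)=\max_{\|u\|_2\le1}\{\langle u,x\rangle-R(u)\}.
\]
Since $\phi(x)-\|x\|_2$ is bounded, $e^{-\phi}$ is integrable. On the unit ball, $\sum_i1/\psi''(u_i)=(1+\|u\|_2^2)/4\le1/2$. Cauchy--Schwarz then gives $\zeta^\top\nabla^2R(u)\zeta\ge2\|\zeta\|_1^2$ for all $\zeta$. Hence the maximizer $u(x)=\nabla\phi(x)$ is unique, and the optimality conditions give
\[
\langle x-x',u(x)-u(x')\rangle\ge2\|u(x)-u(x')\|_1^2.
\]
So $\phi$ is convex and $\frac12$-smooth. Its Hessian exists almost everywhere and is positive semidefinite. Averaging $v^\top\nabla^2\phi\,v\le\frac12$ over $v\in\{\pm1\}^d$ shows that its trace is at most $\frac12$.

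The maximizer is characterized by $x=\nabla R(u)+\nu u$, where $\nu=\nu(x)\ge0$ and $\nu>0$ only if $\|u\|_2=1$. As $|\psi'|\le2\pi\sqrt d$, we have $\|x\|_\infty\le2\pi\sqrt d+\nu(x)$. By the same characterization, the Lipschitz map $x\mapsto x+\theta u(x)$ is a bijection from $\{\nu>0\}$ to $\{\nu>\theta\}$ that preserves $u$ and increases $\phi$ by $\theta$. Its Jacobian is $\det(I+\theta\nabla^2\phi)\le e^{\theta/2}$. Changing variables,
\[
\int_{\{\nu>\theta\}}e^{-\phi}\le e^{-\theta}e^{\theta/2}\int_{\{\nu>0\}}e^{-\phi}.\qedhere
\]
\end{proof}

\begin{theorem}\label{thm:obl}
For $m$ resources, there is a budget-feasible algorithm for sampled play with the following guarantee. For every fixed input and $\delta\in(0,1)$, with probability at least $1-\delta$,
\[
\Reg_T\le\Lambda+2\eta+(1+\eta)\Delta,\qquad\Delta=1+12\pi\sqrt{m+1}+24\log(2/\delta).
\]
In particular, $\E\Reg_T\le\Lambda+O((1+\eta)\sqrt m)$.
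\end{theorem}

\begin{proof}
Combine Lemmas~\ref{lem:bits}--\ref{lem:density} with the hard stop. Fix a round $t$. Conditional on the other balancers' coins, the input of balancer $k$ is fixed. So $X_t^k$ is a signed sum of six vectors with the law of $Z$ in Lemma~\ref{lem:density}. The excess $W=(\|Z\|_\infty-2\pi\sqrt d)_+$ has $\E e^{W/4}\le2$. Thus
\[
\err_t\le1+12\pi\sqrt d+6\overline W,
\]
where $\overline W$ is a combination of copies of $W$ with nonnegative weights summing to at most $1$. Jensen's inequality gives $\E e^{\overline W/4}\le2$, and therefore $\Pr(\err_t>\Delta)\le\delta$.

It suffices to use this at one deterministic time. If some $B_i<1+\Delta$, then \eqref{eq:fb} at $t=0$ already proves the theorem. Otherwise let $t\le T$ be the last time at which $C_t^i\le B_i-1-\Delta$ for all $i$. On the event $\err_t\le\Delta$, we have $\widehat C_t^i\le B_i-1$ for all $i$. Spending is nondecreasing, so the first $t$ proposals are all played, and they earn at least $\sum_{s\le t}r_s(p_s)-\Delta$. If $t=T$, apply \eqref{eq:fa}. If $t<T$, some $i$ has $B_i-C_t^i<2+\Delta$, and we apply \eqref{eq:fb}. The algorithm does not depend on $\delta$, so integrating the tail bounds the expectation.
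\end{proof}

\subsection{Extension 2: Many Resources with Interruptions}

Simply restarting a balancer would let the errors of its phases add up linearly. To prevent this, we balance one more coordinate, which measures how well new errors align with old ones.

\begin{lemma}\label{lem:robust}
There is a balancer for at most $n$ vectors such that, for every $1\le K\le n$ and every $K$-interruption adversary, its signed sums satisfy
\[
\E\max_t\|X_t\|_\infty=O\Bigl(\log(2d)\sqrt{K\bigl(d+\log(2n/K)\bigr)}\Bigr).
\]
\end{lemma}

\begin{proof}
Let $\gamma=2\log(e(d+1))$, $\Gamma=2e\gamma$, and $\Psi(x)=\|x\|_\gamma^2$ on $\R^d$ or $\R^{d+1}$. The gradient of $\Psi$ is $2(\gamma-1)$-Lipschitz from $\ell_\gamma$ to its dual, and $(d+1)^{2/\gamma}\le e$. Hence $\Psi$ is $\Gamma$-smooth. If $Z\in\R^{d+1}$ has density proportional to $e^{-\Psi/\Gamma}$, homogeneity shows that $\Psi(Z)/\Gamma$ has the Gamma law of shape $(d+1)/2$. Its moment generating function at $1/2$ is $2^{(d+1)/2}$, so
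\begin{equation}\label{eq:gamma}
\Pr\bigl(\|Z\|_\infty^2>\Gamma(d+1+2\theta)\bigr)\le e^{-\theta}.
\end{equation}

\emph{The algorithm.} For phase $j$, set
\[
n_j=\lceil8n/j\rceil,\qquad\rho_j=6\sqrt{\Gamma\bigl(d+1+2\log(6en_j)\bigr)},\qquad\theta_j=2\Gamma\rho_j.
\]
When the first vector of the phase arrives, let $Y$ be the current signed sum, and start a fresh inner balancer from Lemma~\ref{lem:walk} in dimension $d+1$ with $\phi=\Psi/\Gamma$. Write its signed sum as $(w,w_0)\in\R^d\times\R$. We maintain $X=Y+w$. For each vector $v$, let $g=\langle\nabla\Psi(Y),v\rangle$.
\begin{itemize}
\item If $|g|>\theta_j$, output $\sigma=-\operatorname{sign}(g)$ and add $\sigma v$ to $Y$.
\item Otherwise, give $(v,g/\theta_j)$ to the inner balancer and output its sign.
\end{itemize}
The phase ends after $n_j$ vectors, or as soon as $\|(w,w_0)\|_\infty>\rho_j$. In the latter case it fails.

\emph{Growth within a phase.} Consider $Q=\Psi(Y)+\langle\nabla\Psi(Y),w\rangle-\theta_jw_0$. A step of the second kind leaves $Q$ unchanged. A step of the first kind changes it by at most $-\theta_j+\Gamma/2+\Gamma\rho_j\le0$, by smoothness. Throughout the phase, $\|(w,w_0)\|_\infty\le\rho_j+1\le2\rho_j$. If $X^0$ is the sum at its start, then
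\[
\Psi(Y+w)\le Q+\theta_jw_0+\tfrac\Gamma2\|w\|_\infty^2\le\Psi(X^0)+6\Gamma\rho_j^2.
\]
So if there are $J^*\le n$ phases in total,
\begin{equation}\label{eq:sumphases}
\max_t\|X_t\|_\infty^2\le6\Gamma\sum_{j\le J^*}\rho_j^2=O\bigl(\Gamma^2J^*(d+\log(2n/J^*))\bigr).
\end{equation}

\emph{The number of phases.} On a fixed continuation, $Y$ evolves deterministically within a phase, so the inner balancer receives a fixed sequence. Apply \eqref{eq:gamma} to the at most $6n_j$ positions of its three walks. The phase fails with probability at most $1/e$.

Among the first $J$ phases, at most $J/8$ can reach their length limit, since each limit is at least $8n/J$. Lemma~\ref{lem:count} gives $\Pr(J^*>J)\le\Pr(N_J\ge7J/8)\le e^{K-3J/8}$, so $\E J^*=O(K)$. Finally, $J^*\log(2n/J^*)\le J^*\log(2n/K)+K$. Take expectations in \eqref{eq:sumphases} and apply Jensen's inequality.
\end{proof}

\begin{theorem}\label{thm:multi}
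For $m$ resources, one budget-feasible algorithm for sampled play satisfies, for all $1\le K\le T$ and all $K$-interruption adversaries,
\[
\E\Reg_T\le\Lambda+O\Bigl((1+\eta)\log(2m)\sqrt{K\bigl(m+\log(2T/K)\bigr)}\Bigr).
\]
\end{theorem}

\begin{proof}
Use Lemma~\ref{lem:robust}, with $n=dT$, for each balancer in Lemma~\ref{lem:bits}. Conditional on the coins of the other balancers, each plan of the adversary determines the future input of balancer $k$. That balancer therefore faces at most $K$ interruptions. This bounds $\E\max_t\err_t$, and \eqref{eq:transfer} gives $\Reg_T\le\Lambda+\eta+(1+\eta)\max_t\err_t$.
\end{proof}

\section{Lower Bounds}

All instances below have $b_t^i=1/2$ and $B_i=T/2$, and satisfy Assumption~\ref{ass} with $\alpha_i=4$ and $V_i=0$. Experts and resources can be duplicated to reach given values of $F$ and $m$. We prove each term of the table separately, which suffices up to constants. For $m<8$, the term $\sqrt m$ is absorbed by $P$.

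We start with the pacing term. Its one-resource case is due to \cite{emd,pacing}; the dependence on $m$ is what we add.

\begin{theorem}\label{thm:lbP}
Let $D\ge1$, $F\ge2$ and $T\ge2D\log_2F\log_2(2m)$. There is an oblivious adversary with $F$ deterministic $D$-pacing experts that forces expected regret $\Omega(D\sqrt{\log F\log(m+1)})$, even in fractional play.
\end{theorem}

\begin{proof}
Round $D$ down to an integer, and suppose first that $m\ge2$. Let $k=\lfloor\log_2F\rfloor$ and $l=\lfloor\log_2m\rfloor$. Index experts by $f\in\{\pm1\}^k$ and resources by $i\in\{\pm1\}^l$. Take $l$ independent symmetric random walks $S^1,\dots,S^l$ that start at $0$, have step size $\varepsilon=1/\lceil2\sqrt k\rceil$, and are absorbed at $\pm1$.

There is a window of $2D$ rounds for each $(a,b)\in[k]\times[l]$, in lexicographic order. In the middle of that window, walk $b$ takes its $a$th step $\zeta_{ab}$. During the window, action $\sigma\in\{\pm1\}$ has
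\[
c_t^i(\sigma)=\tfrac12+\tfrac14\sigma i_b,\qquad r_t(\sigma)=\tfrac12+\tfrac14\sigma S^b,
\]
where $S^b$ is the current position. After the last window, both actions have all costs and rewards equal to $1/2$. Expert $f$ plays $-f_a$ in the first half of window $(a,b)$ and $f_a$ in the second half. It is $D$-pacing, and
\[
\opt=\frac T2+\frac D4\sum_a\Bigl|\sum_b\zeta_{ab}\Bigr|.
\]

After the game, draw a resource $I$ whose coordinate $I_b$ has conditional mean equal to the final position of $S^b$. The walks are martingales, so each round's reward is the conditional expectation of that round's cost in resource $I$. Hence any feasible learner has expected reward at most $T/2$.

A walk is absorbed with probability at most $k\varepsilon^2\le1/4$. Let $n_a$ be the number of walks not absorbed before step $a$. Khintchine's inequality gives
\[
\E\Bigl|\sum_b\zeta_{ab}\Bigr|\ge\varepsilon\,\E\sqrt{n_a/2}\ge\frac{\varepsilon\,\E n_a}{\sqrt{2l}}\ge\frac{\varepsilon\sqrt l}2.
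\]
The expected regret is therefore at least $D\sqrt{kl}/24$.

For $m=1$, take $l=1$, keep only resource $i=1$, and make every reward $(1+S^1)/2$ times its cost. By the martingale property, the learner earns at most $T/4$ in expectation, while $\E\opt=T/4+\frac D8\sum_a\E|\zeta_{a1}|=T/4+\Omega(D\sqrt k)$.
\end{proof}

Next, the toy example already requires both $\sqrt K$ and $\sqrt{\log(1/\delta)}$.

\begin{theorem}\label{thm:lbK}
Let $K,\ell\ge0$ be integers with $n=\min\{T,K+\ell\}\ge1$. In the red and blue problem with whole balls, some $K$-interruption adversary forces regret at least $\sqrt n/16$ with probability at least $2^{-\ell}$.
\end{theorem}

\begin{proof}
Let $Y_t$ be the number of balls kept by time $t$, minus $t/2$. Its increments are $\pm1/2$, and feasibility gives $Y_T\le0$. Put $h=\lceil\sqrt n\rceil/2$, and let $\sigma$ be the smaller of $n$ and the first time at which $|Y_t|=h$. Consider the rewards
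\[
r_t=\frac12+\frac{Y_{t-1}}{2h}\quad(t\le\sigma),\qquad r_t=\mathbf 1\{Y_\sigma>0\}\quad(t>\sigma).
\]
The better color earns at least $\frac12\sum_tr_t$. Since $2\sum_{t\le\sigma}Y_{t-1}(Y_t-Y_{t-1})=Y_\sigma^2-\sigma/4$,
\[
\Reg_T\ge-\sum_tr_t(Y_t-Y_{t-1})\ge-\frac{Y_\sigma}2-\frac{Y_\sigma^2-\sigma/4}{4h}+(Y_\sigma)_+\ge\frac{|Y_\sigma|}4+\frac\sigma{16h}.
\]
Either $|Y_\sigma|=h$ or $\sigma=n$, so this is at least $\sqrt n/16$.

These rewards depend only on the first $n$ decisions. The adversary reacts to the first $\min\{K,n\}$ by interrupting, and guesses the others with fair coins. Each guess affects only later rounds, so all guesses are correct with probability at least $2^{-\ell}$.
\end{proof}

The last construction embeds vector balancing. Unlike the previous two, it uses an expert whose advice is a mixture, as the model permits.

\begin{theorem}\label{thm:lbm}
Let $m\ge8$. In sampled play, even with a single expert that follows the baseline exactly, a $K$-interruption adversary can force expected regret
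\begin{enumerate}
\item[(i)] $\Omega(\sqrt{\min\{T,(K+1)m\}})$ for every $K\ge0$;
\item[(ii)] $\Omega(\sqrt{K\log(2T/K)})$ for every $1\le K\le T$.
\end{enumerate}
\end{theorem}

\begin{proof}
In this proof, let $d\ge4$ be the largest power of two with $2d\le m$. Round $t$ is specified by a vector $v_t\in[-1,1]^d$. Action $\sigma\in\{\pm1\}$ earns $1$, costs $\frac12+\frac14\sigma v_{t,i}$ in resource $i$, and costs $\frac12-\frac14\sigma v_{t,i}$ in resource $d+i$. The expert advises the uniform mixture of these two actions.

Write $\sigma_t$ for the learner's choice, with $0$ for $\perp$, and let $X=\sum_t\sigma_tv_t$. The regret is the number $R$ of null actions. The budget constraints read $(T-R)/2\pm X_i/4\le T/2$, so at the end of the game
\begin{equation}\label{eq:embed}
\|X\|_\infty\le2R.
\end{equation}

(i) Pair the columns of a $d\times d$ Hadamard matrix. From each pair, form a combination that is orthogonal to the current signed sum and whose coefficients have absolute values summing to $1$. These $d/2$ vectors lie in $[-1,1]^d$, are mutually orthogonal, and have squared length at least $d/2$. Play $K+1$ such blocks, interrupting between them, and then play zero vectors. With $n=\min\{T,(K+1)d/2\}$, orthogonality gives $\|X\|_2^2\ge(n-R)d/2$. By \eqref{eq:embed}, $n\le8R^2+R\le9R^2$.

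(ii) Use only three coordinates, and fix an integer $\ell\ge1$. An \emph{epoch} starts from a signed sum $X^0$ and uses unit vectors in a plane orthogonal to $X^0$. Let $W$ be the signed sum within the epoch. The epoch ends as soon as $\|W\|_2\ge\sqrt\ell$ or it contains $\ell$ null actions. The adversary then interrupts to start the next epoch. After the $K$th epoch, it interrupts to make all remaining vectors zero.

The plan for an epoch consists of independent blocks of $5\ell$ rounds. Identify the plane with $\R^2$. For each block, draw a guess $\widehat W$ uniformly from the at most $25\ell$ integer points of sup norm at most $\lceil\sqrt\ell\rceil$. In each round, present a unit vector $v$ orthogonal to $\widehat W$, guess the decision $\hat\sigma$ uniformly from $\{-1,0,1\}$, and add $\hat\sigma v$ to $\widehat W$.

Suppose the epoch is still running when a block starts. With conditional probability at least $(25\ell\,3^{5\ell})^{-1}$, the initial guess is within distance $1$ of $W$ and all decisions in the full block would be guessed correctly. Such a block either has $\ell$ null actions, or ends with $\|\widehat W\|_2\ge2\sqrt\ell$ and hence $\|W\|_2\ge\sqrt\ell$. In both cases the epoch ends. Its expected length is thus at most $L_\ell=125\ell^2\,3^{5\ell}$.

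If $T\ge2KL_\ell$, all $K$ epochs finish with probability at least $1/2$. By orthogonality, $\|X\|_2^2$ is then the sum of their values $\|W\|_2^2$, so $\|X\|_2^2+R\ge K\ell$. By \eqref{eq:embed}, $13R^2\ge K\ell$. Choose the largest admissible $\ell$, which is $\Omega(\log(2T/K))$. If no $\ell$ is admissible, then $T/K=O(1)$ and (i) suffices.
\end{proof}

\end{document}
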